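# Entropy production of universal Turing machines on random programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky and Wolpert described two physical realizations of a universal prefix Turing machine. The coin-flipping realization is thermodynamically reversible on random halting programs. The dominating realization generates no more heat, up to an additive constant, than any computable realization. Neither is computable. We ask how much entropy the dominating realization, or a computable one, produces on the inputs for which the coin-flipping realization is reversible. We show that every realization with a computable heat function has infinite expected entropy production. It produces at least $d$ bits with probability at least a constant times $\tau(d)=\sum_{n\ge d}2^{-K(n)}$, which tends to zero more slowly than any computable rate. For the dominating realization this probability is $2^{-d}\tau(d)^{1+o(1)}$, and the expectation is finite. Among upper-semicomputable heat functions, the shortest description that achieves expected entropy production at most $\epsilon$ has $\log(1/\epsilon)+\Theta(\log\log(1/\epsilon))$ bits. We also show that the strings with $K(K(y)|y)\ge d$ have universal probability $2^{-d}\tau(d)^{1+o(1)}$. This sharpens an upper bound of Gács and supplies a nearly matching lower bound.

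## I. INTRODUCTION

The heat released by a computation has two parts. One compensates for the information that the computation discards, and is required by Landauer's principle [2]. The remainder is the *entropy production* (EP). It measures how far the device is from being thermodynamically reversible, and a better design can reduce it.

Kolchinsky and Wolpert [1] analyzed these costs for a universal Turing machine (UTM) $U$. Their *coin-flipping realization* has zero EP when programs are drawn by tossing a fair coin, conditioned on halting. Their *dominating realization* releases heat proportional to the conditional Kolmogorov complexity $K(x|U(x))$ on input $x$, and no computable realization improves on this by more than a constant. Neither heat function is computable, although the second is a decreasing limit of computable ones.

In this paper we keep the coin-flipping inputs and change the realization. *How close to reversible can a universal computer be on random programs, if its heat function has to be computable, or approachable from above by computable ones?*

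Expected heat does not answer this question, because it is infinite for every realization [1]. The EP is a difference of two infinite quantities. The pointwise comparison in [1] does not answer it either. It bounds the extra heat of the dominating realization by $O(\log K(U(x)))$, and this bound has infinite mean.

### A. Summary of results

Let $\sigma_Q(x)$ be the heat that a realization $Q$ releases on input $x$ in excess of the coin-flipping realization, measured in bits. Its mean $\Sigma(Q)$ under coin-flipping inputs is the EP. We prove three results, which hold for every prefix UTM.

(1) *Every computable realization has $\Sigma(Q)=\infty$.* Given that the output has $n$ bits, the realization wastes at least $\log n-O(1)$ bits with probability bounded away from zero. Overall,
$$\Pr[\sigma_Q\ge d]\ge c_Q\,\tau(d),\qquad \tau(d):=\sum_{n\ge d}2^{-K(n)} .$$
Up to a constant factor, this tail is attained by simply paying one bit of heat for each bit of the program.

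(2) *The dominating realization has finite EP*, and
$$\Pr[\sigma_{\rm dom}\ge d]=2^{-d}\,\tau(d)^{1+o(1)} .$$
Its worst case on $n$-bit outputs is nevertheless $\log n+O(1)$, the same as that of the best computable realizations.

(3) *Upper-semicomputable realizations come arbitrarily close to reversibility but never reach it.* For large $k$, the least EP of such a realization with a $k$-bit description lies between $c\,k2^{-k}$ and $C\,k^32^{-k}$.

Result (2) rests on a new estimate in algorithmic information theory (AIT), which says how often the complexity of a string is itself complex given the string (Theorem 6).

### B. Prior work on dissipation and uncomputability

The cost $K(x|y)$ for mapping $x$ to $y$ goes back to Zurek [3]. It was derived from stochastic thermodynamics in [1] and extended to noisy and quantum processes in [4]; see also [5]. Zhu [6] constructed a machine that simulates the heat functions of other machines. Brittain, Jones and Ouldridge [7] discussed the obstacles to building a reversible molecular UTM. The EP caused by running a process on an unintended input distribution is the mismatch cost of [8]. To our knowledge, the EP of computable or semicomputable realizations on coin-flipping inputs has not been determined before.

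The closest mathematical work concerns $\kappa(y):=K(K(y)|y)$. Gács [9] showed that this kind of quantity is unbounded. Bauwens and Shen [10], building on a game of Kalinina, showed that every length $n$ has a string with $\kappa(y)\ge\log n-O(1)$. In the other direction, Gács [11, Sec. 3.3.2] showed that such strings are rare: those with $\kappa(y)\ge d$ have universal probability at most $d^{O(1)}2^{-d}$ (see also [12]). The finiteness assertion in (2) can be deduced from his theorem and the chain rule. What is new in (2) is the lower bound, and an upper bound in which the polynomial is replaced by a factor that tends to zero at nearly the same rate.

We borrow three ideas. Using the halting probability as a clock comes from [11]. Raising the weight of a string step by step, until an opponent can no longer respond, comes from the games in [10]. Pacing a construction by the growth of a lower-semicomputable quantity is in the spirit of Kučera and Slaman [13].

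It is also known that the conditional distribution obtained by dividing universal probabilities fails the coding theorem in the worst case [14]. Related obstructions for sequence prediction appear in [16] and [17, App. B].

### C. Notation

The length of a binary string $x$ is $\ell(x)$, and $\log$ has base 2. We write $\langle\cdot\rangle$ for expectations and $z^\pm=\max(\pm z,0)$. The variables $d,k,n$ are non-negative integers. The positive constants $c,C$ may change from line to line. They depend on the universal machines and, in statements about a fixed computable realization, on that realization.

## II. BACKGROUND ON TURING MACHINES AND AIT

Fix a prefix UTM $U$. Let $K(y)$ be the length of a shortest $U$-program for $y$, and let $K(x|y)$ be conditional prefix complexity, defined by any reference UTM. Put
$$m(y)=\sum_{x:U(x)=y}2^{-\ell(x)},\qquad \Omega=\sum_y m(y)\le1 .$$
The random program $X$ has the coin-flipping distribution $p(x)=2^{-\ell(x)}/\Omega$ on $\operatorname{dom}U$. We write $Y=U(X)$ and $L=\ell(Y)$. For $y=U(x)$ we have $p(x|y)=2^{-\ell(x)}/m(y)$.

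A real function is *lower-semicomputable* if it is the limit of a computable non-decreasing sequence of rational approximations. *Upper-semicomputable* is defined symmetrically. We use Kraft's inequality, the bound $K(y)\le \ell(y)+2\log(\ell(y)+2)+O(1)$, and the following standard result [14, 15].

**Coding theorem.** *If $\mu\ge0$ is lower-semicomputable and $\sum_y\mu(y)<\infty$, then $\mu(y)\le C_\mu2^{-K(y)}$. If $w\ge0$ is lower-semicomputable and $\sum_xw(x|y)\le1$ for all $y$, then $w(x|y)\le C_w2^{-K(x|y)}$.*

By this theorem and $K(0^n)\le K(n)+O(1)$, we can fix an integer $a\ge1$ such that
$$2^{-K(y)}\le m(y)\le2^{a-K(y)},\qquad 2^{-a-K(n)}\le\sum_{\ell(y)=n}m(y)\le2^{a-K(n)}. \tag{1}$$
Thus $\tau(d)$ is, up to constant factors, the probability that the output has at least $d$ bits. It tends to zero extremely slowly.

**Lemma 1.** *(i) If $f:\mathbb N\to\mathbb N$ is computable and strictly increasing, then $\tau(f(d))\ge c_f\,\tau(d)$ for all $d$.*

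*(ii) If $h:\mathbb N\to\mathbb N$ is computable, non-decreasing and unbounded, then $h(d)\tau(d)\to\infty$.*

These facts are standard, and short proofs are given in Appendix A.

## III. BACKGROUND ON STATISTICAL PHYSICS

### A. Realizations of a UTM

We use the setup of [1]. A *realization* of $U$ is a process, coupled to a bath at temperature $T$, that takes each initial state $x\in\operatorname{dom}U$ to the final state $U(x)$. Its *heat function* $Q(x)$ is the mean heat released from initial state $x$, which we measure in units of $k_BT\ln2$. By [1, Prop. 1], a function $Q:\operatorname{dom}U\to\mathbb R$ is the heat function of some realization if and only if
$$Z(y):=\sum_{x:U(x)=y}2^{-Q(x)}\le1\quad\text{for all }y. \tag{2}$$
This is the only physical fact that we need, and we identify a realization with its heat function.

A realization is *computable* if an algorithm approximates $Q(x)$ to any requested precision for every $x\in\operatorname{dom}U$. The algorithm need not halt on other inputs, so it may run $x$ to completion first. Upper-semicomputability is understood in the same way. The two realizations of [1] are
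$$Q_{\rm coin}(x)=-\log p(x|U(x)),\qquad Q_{\rm dom}(x)=K(x|U(x)).$$
The conditional coding theorem gives $Q_{\rm dom}\le Q+O(1)$ for every upper-semicomputable realization $Q$.

### B. Entropy production on coin-flipping inputs

Define
$$\sigma_Q(x):=Q(x)-Q_{\rm coin}(x),\qquad \Sigma(Q):=\langle\sigma_Q(X)\rangle .$$
The quantity $\sigma_Q(x)$ is the EP of a run on input $x$, averaged over the fluctuations of the bath. All probabilities below refer to the choice of input.

For a finitely supported input distribution, the EP is the mean heat minus the drop in Shannon entropy. In [1] this is extended to infinite entropies by taking limits. Our definition agrees with that one.

**Proposition 2.** *For every realization and every $y$,*
$$\langle2^{-\sigma_Q}\mid Y=y\rangle=Z(y),\qquad \langle\sigma_Q^-\mid Y=y\rangle\le1,\qquad \langle\sigma_Q\mid Y=y\rangle\ge-\log Z(y)\ge0. \tag{3}$$
*Hence $\Sigma(Q)\in[0,\infty]$ is well defined. If finite sets $F$ increase to $\operatorname{dom}U$, then the EP on the distribution $p(\cdot\mid F)$ converges to $\Sigma(Q)$.*

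This is proved in Appendix A.

## IV. COMPUTABLE REALIZATIONS

A realization with low EP must give each program a weight $2^{-Q(x)}$ close to its share $p(x|y)$ of the output's probability. A computable realization has to fix this weight after a finite time, when a much shorter program for $y$ may still be running. Our first result shows that the resulting loss is typical.

**Theorem 3.** *Let $Q$ be a computable realization of $U$. There is a constant $c$ such that, for all $n\ge1$,*
$$\Pr[\sigma_Q\ge\log n-c\mid L=n]\ge2^{-c}. \tag{4}$$
*Consequently $\Pr[\sigma_Q\ge d]\ge c_Q\,\tau(d)$ for some $c_Q>0$ and all $d$, and $\Sigma(Q)=\infty$.*

By Lemma 1(ii), even $\langle h(\lfloor\sigma_Q^+\rfloor)\rangle$ is infinite for every computable, non-decreasing, unbounded $h$. The threshold $\log n$ and the tail $\tau(d)$ are both optimal.

**Proposition 4.** *There is a computable realization with $\sigma_Q(x)\le\log(\ell(U(x))+1)+O(1)$ for all $x$. The computable realization $Q(x)=\ell(x)$ has $\Pr[\sigma_Q\ge d]\le C\tau(d)$.*

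Both statements are proved in Appendix B.

## V. DOMINATING REALIZATION

### A. Distribution of entropy production

An upper-semicomputable realization can revise its weights. It can spend its budget (2) gradually, favoring whichever programs are currently the shortest, at a pace set by how much probability is still halting. This changes the tail of the EP from $\tau(d)$ to an exponential.

Write $\sigma_{\rm dom}=\sigma_{Q_{\rm dom}}$, and put $\psi(v)=v\ln^2(e^2/v)$ for $0<v\le1$.

**Theorem 5.** *(a) For all $d$,*
$$c\,2^{-d}\,\tau(d)\le\Pr[\sigma_{\rm dom}\ge d]\le C\,2^{-d}\,\psi(\tau(d)). \tag{5}$$
*In particular $\Sigma(Q_{\rm dom})<\infty$. For $\lambda>0$, the moment $\langle2^{\lambda\sigma_{\rm dom}}\rangle$ is finite if and only if $\lambda<1$.*

*(b) For all $n\ge1$ and $0\le d\le\log n-C$,*
$$c\,2^{-d}\le\Pr[\sigma_{\rm dom}\ge d\mid L=n]\le C\,2^{\kappa(n)-d}. \tag{6}$$

The upper bounds are proved in Appendix C, and the rest in Appendix D.

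### B. How often complexity is complex

If $x$ is a shortest program for $y$, then $x$ determines $K(y)$, and (1) gives $Q_{\rm coin}(x)\le a$. Therefore
$$\sigma_{\rm dom}(x)\ge\kappa(y)-O(1). \tag{7}$$
The lower bounds in Theorem 5 come from the following result.

**Theorem 6.** *For all $n\ge1$ and $0\le d\le\log n-C$,*
$$\sum_{\ell(y)=n,\ \kappa(y)\ge d}2^{-K(y)}\ \ge\ c\,2^{-d}\,2^{-K(n)}. \tag{8}$$
*Moreover, for all $d$,*
$$c\,2^{-d}\tau(d)\le\sum_{\kappa(y)\ge d}2^{-K(y)}\le C\,2^{-d}\psi(\tau(d)). \tag{9}$$

At $d=\log n-O(1)$, the theorem of Bauwens and Shen [10] says that the sum in (8) is non-empty. Inequality (8) says that these strings carry at least a fraction $c/n$ of the universal probability of all $n$-bit strings.

### C. Comparison of computable and dominating realizations

First, the worst case does not distinguish them. By (4), (6), Proposition 4 and domination, the maximum of $\sigma$ over programs with $n$-bit outputs is $\log n+O(1)$ for $Q_{\rm dom}$ and for the best computable realizations.

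Second, EP is discontinuous along the approximations proposed in [1]. If computable realizations $Q_1\ge Q_2\ge\cdots$ converge pointwise to $Q_{\rm dom}$, then every $Q_i$ has infinite EP, while the limit has finite EP.

Third, consider $R$ independent runs. For $Q_{\rm dom}$, the total EP almost surely grows linearly in $R$, by the law of large numbers. For a computable $Q$, let $f$ be computable and non-decreasing. The term $n=f(2^{\lceil\log R\rceil})$ shows that $\tau(f(R))\ge c_f/\log^2R$. The probability that all $R$ runs have $\sigma_Q<f(R)$ is thus at most $\exp(-c_Qc_fR/\log^2R)$, which is summable. Almost surely, the largest EP among the first $R$ runs eventually exceeds every computable function of $R$.

## VI. ENTROPY PRODUCTION VS. COMPLEXITY TRADEOFF

A heat function with a longer description can have less EP than $Q_{\rm dom}$. An *index* for an upper-semicomputable $Q$ is an algorithm that, on each $x\in\operatorname{dom}U$, enumerates rationals with infimum $Q(x)$. Let $K(Q)$ be the least prefix complexity of an index, and define
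$$\Sigma^*(k):=\min\{\Sigma(Q): Q\text{ an upper-semicomputable realization of }U,\ K(Q)\le k\}.$$

**Theorem 7.** *For all sufficiently large $k$,*
$$c\,k\,2^{-k}\ \le\ \Sigma^*(k)\ \le\ C\,k\,2^{K(k)-k}. \tag{10}$$

This is proved in Appendix E. It follows that no upper-semicomputable realization is reversible on coin-flipping inputs. Since $2^{K(k)}=O(k^2)$, it also follows that the least description length that achieves $\Sigma(Q)\le\epsilon$ is
$$\log(1/\epsilon)+\Theta(\log\log(1/\epsilon))\qquad(\epsilon\to0).$$
The realization that attains the upper bound stores the leading bits of $\Omega$.

## VII. DISCUSSION

If the physical Church-Turing thesis is read, as in [1], as requiring a computable heat function, then a universal computer fed with random halting programs has infinite expected EP. This cost is in addition to the infinite Landauer cost found in [1]. The laws of thermodynamics do not impose it, since the coin-flipping realization avoids it. It depends on the uncomputability of the halting probability: for a prefix machine whose halting probability is computable, $m(y)$ is computable, and so is the coin-flipping realization.

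Our lower bounds use only condition (2), so further restrictions on how the machine is built cannot evade them. Our upper bounds rely on the idealized realizations of [1], which have unbounded memory and no cost per step.

Two gaps remain. The bounds in (5) and (9) differ by a factor of order $\log^2(1/\tau(d))$, which grows more slowly than any computable, non-decreasing, unbounded function. The bounds in (10) differ by a factor of order $2^{K(k)}$. We have not determined the exact order in either case.

## Appendix A: Proofs of Lemma 1 and Proposition 2

Throughout the appendices, $x_1,x_2,\dots$ is a computable enumeration of $\operatorname{dom}U$ without repetition, and
$$\Omega_h=\sum_{i\le h}2^{-\ell(x_i)},\qquad m_h(y)=\sum_{i\le h,\ U(x_i)=y}2^{-\ell(x_i)} .$$

*Proof of Lemma 1.* (i) The numbers $f(n)$ with $n\ge d$ are distinct and at least $f(d)$, and $K(f(n))\le K(n)+O(1)$.

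(ii) Let $d_i$ be the least $d$ with $h(d)\ge2^{i+1}$. Then $K(d_i)\le2\log(i+1)+O(1)$. If $2^i\le h(d)<2^{i+1}$, then $d<d_i$, so $h(d)\tau(d)\ge c_h2^i/(i+1)^2$. ∎

*Proof of Proposition 2.* The identity in (3) follows from $p(x|y)2^{-\sigma_Q(x)}=2^{-Q(x)}$. The second relation follows from $z^-\le2^{-z}$, and the third from Jensen's inequality.

Let $\theta_y=\Pr[X\in F\mid Y=y]$. Under $p(\cdot\mid F)$, the conditional probability of $x\in F$ given its output $y$ is $p(x|y)/\theta_y$. The EP on this distribution is therefore
$$\frac1{p(F)}\Big(\sum_{x\in F}p(x)\sigma_Q(x)+\sum_y\Pr[Y=y]\,\theta_y\log\frac1{\theta_y}\Big).$$
As $F$ increases, $p(F)\to1$. The first sum tends to $\Sigma(Q)$, by monotone convergence applied to $\sigma_Q^+$ and $\sigma_Q^-$. The second tends to zero by bounded convergence, since each $\theta_y\to1$. ∎

## Appendix B: Proofs of Theorem 3 and Proposition 4

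### 1. The construction

We force $U$ to produce shorter and shorter programs for a string $y$, and stop as soon as $Q$ assigns a large heat to one of them.

The construction has integer parameters $n$, $k\ge K(n)$ and $b\ge1$. Put $B=a+b+1$. If $n<2B$, do nothing. Otherwise let $d\ge0$ be the largest integer with $B2^{d+1}\le n$.

Fix an algorithm that computes a rational $q(x)$ with $|q(x)-Q(x)|\le1/2$ for $x\in\operatorname{dom}U$. Call $x$ *cheap* if $q(x)\le d+1/2$, and *costly* otherwise. A costly program has $Q(x)>d$. A cheap one has $Q(x)\le d+1$, so by (2) each $y$ has at most $2^{d+1}$ cheap programs.

We build a weight function $\mu_{n,k,b}$, initially zero. Process the strings $y\in\{0,1\}^n$ one at a time. For each, start with $t=k+n$ and do the following.

1. Raise $\mu_{n,k,b}(y)$ to $2^{-t}$.
2. Search for a program $x$ with $U(x)=y$ and $\ell(x)\le t+b$.
3. If $x$ is costly or $\ell(x)\le t-a-1$, declare $y$ *finished* and record $t_y=t$ and $x_y=x$. Otherwise decrease $t$ by $B$ and return to step 1.

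Stop the whole construction once the finished strings have total weight at least $2^{-k}$.

Each decrease of $t$ is caused by a cheap program with length in $(t-a-1,\,t+b]$. These intervals are disjoint for successive values of $t$, so the programs are distinct. There are thus at most $2^{d+1}$ decreases for each $y$, and $t\ge k$ always. The total weight is therefore at most $2^{1-k}$, even if some search never ends.

### 2. Proof of Theorem 3

The condition $k\ge K(n)$ is computably enumerable. Hence
$$\mu=\sum_n\ \sum_{k\ge K(n)}\ \sum_{b\ge1}b^{-2}\mu_{n,k,b}$$
is lower-semicomputable, and its sum is finite by Kraft's inequality. By the coding theorem there is $c_0$ such that $\mu_{n,k,b}(y)\ge2^{-t}$ implies $K(y)\le t+2\log b+c_0$.

Fix $b$ with $b\ge2\log b+c_0$. For this $b$, every search in step 2 succeeds. Each finished string has weight at least $2^{-k-n}$, so the construction stops with
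$$\sum_{y\text{ finished}}2^{-t_y}\ge2^{-k}.$$

Now let $n\ge2B$ and $k=K(n)$. By (1), the finished strings with $m(y)\ge2^{a+1-t_y}$ have total weight at most $2^{-a-1}2^{a-k}=2^{-k-1}$. Let $S$ consist of the other finished strings, so that $\sum_{y\in S}2^{-t_y}\ge2^{-k-1}$.

For $y\in S$ we have $2^{-\ell(x_y)}\le m(y)<2^{a+1-t_y}$. Thus $\ell(x_y)>t_y-a-1$, and $x_y$ must be costly. Also
$$Q_{\rm coin}(x_y)=\ell(x_y)+\log m(y)<(t_y+b)+(a+1-t_y)=B .$$
It follows that $\sigma_Q(x_y)>d-B>\log n-\log B-B-2$. Given $L=n$, these programs have total probability at least
$$2^{k-a}\sum_{y\in S}2^{-t_y-b}\ge2^{-B}.$$
This proves (4) for $n\ge2B$. For smaller $n$, (3) and Markov's inequality give $\Pr[\sigma_Q\ge-1\mid L=n]\ge1/2$, so it suffices to enlarge $c$.

Take $c$ to be an integer and sum (4) over $n\ge2^{d+c}$. By (1) and Lemma 1(i),
$$\Pr[\sigma_Q\ge d]\ge2^{-c-a}\,\tau(2^{d+c})\ge c_Q\,\tau(d).$$
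Finally, (3) gives $\Sigma(Q)\ge d\Pr[\sigma_Q\ge d]-1$ for every $d$. The right side tends to infinity by Lemma 1(ii). ∎

### 3. Proof of Proposition 4

For $y=U(x_i)$ and $n=\ell(y)$, define a computable $Q$ by
$$2^{-Q(x_i)}=\frac{2^{-\ell(x_i)}}{(2n+1)\,(m_i(y)+4^{-n})}.$$
Condition (2) holds because
$$(2n+1)Z(y)\le\int_0^{m(y)}\frac{du}{u+4^{-n}}\le\ln(1+4^n)\le2n+1 .$$
Since $m_i(y)\le m(y)$ and $m(y)\ge c\,4^{-n}$, we get $2^{\sigma_Q(x_i)}\le C(2n+1)$.

The function $Q(x)=\ell(x)$ satisfies (2) by Kraft's inequality. It has $\sigma_Q(x)=-\log m(y)\le2\ell(y)+c$ for an integer $c$. For $d\ge c$ put $d'=\lfloor(d-c)/2\rfloor$. By (1) and Lemma 1(i),
$$\Pr[\sigma_Q\ge d]\le C\tau(d')\le C'\tau(2d'+c+1)\le C'\tau(d).$$
Smaller $d$ are covered by enlarging the constant. ∎

## Appendix C: Upper bounds for the dominating realization

**Lemma 8.** *Let $\pi(h|y)\ge0$ be lower-semicomputable, with $\sum_h\pi(h|y)\le1$ for all $y$. Then for all $i$, with $y=U(x_i)$,*
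$$2^{-\sigma_{\rm dom}(x_i)}\ge c_\pi\sum_{h\ge i}\pi(h|y).$$

*Proof.* For $y=U(x_i)$ put
$$w(x_i|y)=\sum_{h\ge i}\pi(h|y)\,\frac{2^{-\ell(x_i)}}{m_h(y)},$$
and let $w$ vanish on all other pairs. This function is lower-semicomputable. Exchanging the sums gives $\sum_xw(x|y)\le\sum_h\pi(h|y)\le1$. Since $m_h(y)\le m(y)$, we have $w(x_i|y)\ge p(x_i|y)\sum_{h\ge i}\pi(h|y)$. The claim follows from the conditional coding theorem. ∎

### 1. The upper bound in (5)

The function $\psi$ is increasing on $(0,1]$, and $\int_0^1dv/\psi(v)=1/2$. If $v,v'\in(0,1]$ and $v'\le Cv$ with $C\ge1$, then $\psi(v')\le C\psi(v)$.

Let $r_i=\Omega-\Omega_{i-1}$, and let $i(y)$ be the first index with $U(x_i)=y$. Set
$$\pi(h|y)=\frac{2^{-\ell(x_h)}}{\psi(\Omega_h-\Omega_{i(y)-1})}\quad\text{for }h\ge i(y),$$
and $\pi(h|y)=0$ otherwise. The sum over $h$ is a lower Riemann sum for $1/\psi$, so it is at most $1/2$. Lemma 8 gives
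$$2^{-\sigma_{\rm dom}(x_i)}\ge c\,\frac{r_i}{\psi(r_{i(y)})}. \tag{C1}$$

Next we bound $r_{i(y)}$. Let $\nu(h)$ be the greatest length among the outputs of $x_1,\dots,x_h$. The function $n\mapsto\sum_{h:\nu(h)=n}2^{-\ell(x_h)}$ is lower-semicomputable with sum at most 1, so it is at most $C2^{-K(n)}$. Every $h\ge i(y)$ has $\nu(h)\ge\ell(y)$. Hence
$$r_{i(y)}\le C\,\tau(\ell(y)). \tag{C2}$$

By Proposition 4 and domination, $\sigma_{\rm dom}(x_i)\le\log(\ell(y)+1)+O(1)$. For large $d$, the inequality $\sigma_{\rm dom}(x_i)\ge d$ therefore implies $\ell(y)\ge d$. Then (C1) and (C2) give
$$r_i\le\rho:=C\,2^{-d}\psi(\tau(d)).$$
The programs with $r_i\le\rho$ form a final segment of the enumeration, and so have total probability at most $\rho/\Omega$. The finitely many remaining $d$ are covered by enlarging $C$. ∎

### 2. The upper bound in (6)

We now run the clock only on programs with $n$-bit outputs, where $n=\ell(y)$. Put
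$$I_n=\{h:\ell(U(x_h))=n\},\qquad \Omega_{n,h}=\sum_{i\in I_n,\,i\le h}2^{-\ell(x_i)},\qquad r_{n,i}=\sum_{h\in I_n,\,h\ge i}2^{-\ell(x_h)}.$$
For $h\in I_n$ set
$$\pi(h|y)=\sum_{k:\ \Omega_{n,h}\le2^{a-k}}2^{-K(k|n)}\,2^{k-a}\,2^{-\ell(x_h)},$$
and set $\pi(h|y)=0$ otherwise. This is lower-semicomputable. The terms with a given $k$ sum over $h$ to at most $2^{-K(k|n)}$, so $\sum_h\pi(h|y)\le1$.

By (1), the term $k=K(n)$ is present for every $h\in I_n$. By Lemma 8, if $i\in I_n$ and $\sigma_{\rm dom}(x_i)\ge d$, then $r_{n,i}\le C2^{\kappa(n)-d-K(n)}$. These programs lie in a final segment of $I_n$ with at most this total weight. Dividing by $\sum_{\ell(y)=n}m(y)\ge2^{-a-K(n)}$ gives the bound. ∎

## Appendix D: Proof of Theorem 6 and the lower bounds in Theorem 5

Running a separate construction for each $d$ would divide the available weight among the values of $d$. We use one construction that serves all $d$ at once.

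### 1. The construction

Let $n\ge3$ and $k\ge K(n)$. Let $N$ be the largest power of two with $3N\le n$, so that $N>n/6$. Put
$$t_j=k+\log N+n-j\qquad(0\le j\le3N).$$
We choose sets $S_0,S_1,\ldots\subseteq\{0,1\}^n$ with $|S_j|=2^{n-j}$. When $S_j$ is chosen, we add $2^{-t_j}$ to the weight $\mu_{n,k}(y)$ of each $y\in S_j$. Each set thus adds total weight $2^{-k}/N$.

Let $K_s$ denote computable non-increasing approximations to $K(\cdot)$ and $K(\cdot|\cdot)$, eventually exact on each argument. Suppose that $S_0,\dots,S_{J-1}$ have been chosen before stage $s$. For $j<J$ define

- $W_j(y)=\sum_{i\le j}2^{-K_s(t_i|y)}$;
- $A_j$, the average of $W_j$ over $S_j$;
- $b_j$, the fraction of $y\in S_j$ with $K_s(y)\le t_j-a-3$.

Put
$$\Lambda=\max_{j<J}A_j,\qquad \beta=\frac4N\sum_{j<J}b_j,$$
both being zero if $J=0$. At stage $s$ we choose $S_J$ if
$$J\le3N\quad\text{and}\quad\Lambda+\beta\ge\frac JN-1. \tag{D1}$$
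The first set is $S_0=\{0,1\}^n$. For $J>0$, take $j<J$ with $A_j=\Lambda$, and let $S_J$ consist of the $2^{n-J}$ elements of $S_j$ with the largest values of $W_j$. Ties are broken by a fixed order.

The total weight is at most $(3N+1)2^{-k}/N\le2^{2-k}$. The sum of $\mu_{n,k}$ over all $n\ge3$ and $k\ge K(n)$ is therefore lower-semicomputable with finite total. By the coding theorem there is $c_0$, independent of $n$ and $k$, such that
$$\mu_{n,k}(y)\le2^{c_0-K(y)}. \tag{D2}$$

### 2. The final position

From now on $k=K(n)$. The quantities $\Lambda$ and $\beta$ never decrease. They involve finitely many complexities and finitely many sets, so they reach final values $\Lambda_\infty$ and $\beta_\infty$ at a finite stage. Let $J$ now be the total number of sets chosen. Condition (D1) holds automatically for the first $N+1$ sets, so $N+1\le J\le3N+1$.

Kraft's inequality gives $\Lambda_\infty\le1$. Using $1/(N|S_j|)=2^{k-t_j}$ and then (1),
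$$\beta_\infty\le4\cdot2^k\sum_{\ell(y)=n}\ \sum_{j:\ t_j\ge K(y)+a+3}2^{-t_j}\le2^{k-a}\sum_{\ell(y)=n}2^{-K(y)}\le1 .$$
It follows that
$$\Lambda_\infty+\beta_\infty<\frac JN-1 .$$
Indeed, for $J=3N+1$ the right side exceeds 2. For $J\le3N$, another set would have been chosen if the inequality failed.

Let $\Lambda^{(j)}$ and $\beta^{(j)}$ be the values used in (D1) when $S_j$ was chosen. They were computed from $S_0,\dots,S_{j-1}$, and their sum is at least $j/N-1$. Hence
$$(\Lambda_\infty-\Lambda^{(j)})+(\beta_\infty-\beta^{(j)})<\frac{J-j}N, \tag{D3}$$
and both terms on the left are non-negative.

### 3. Proof of (8)

Fix an integer $r$ with $1\le r\le N$, and consider the last $r$ sets, with $J-r\le j<J$.

When $S_j$ was chosen, the average over $S_j$ of $\sum_{i<j}2^{-K_s(t_i|y)}$ was at least $\Lambda^{(j)}$, by the selection rule. The final value of $A_j$ also includes the term $i=j$, and it is at most $\Lambda_\infty$. By (D3),
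$$\frac1{|S_j|}\sum_{y\in S_j}2^{-K(t_j|y)}\le\Lambda_\infty-\Lambda^{(j)}<\frac rN. \tag{D4}$$
None of these $r$ sets contributes to $\beta^{(J-r)}$. Applying (D3) with $j=J-r$ shows that the final values of $b_j$ satisfy
$$\sum_{j=J-r}^{J-1}b_j<\frac r4. \tag{D5}$$

Call a pair $(j,y)$ with $J-r\le j<J$ and $y\in S_j$ *good* if
$$2^{-K(t_j|y)}<\frac{4r}N\quad\text{and}\quad K(y)>t_j-a-3 .$$
Give each pair the weight $2^{-t_j}$, so that all pairs together have weight $r2^{-k}/N$. By (D4) and Markov's inequality, at most a quarter of this weight fails the first condition. By (D5), at most a quarter fails the second. The good pairs thus have weight at least $r2^{-k}/(2N)$. If $G$ is the set of strings that occur in good pairs, then (D2) gives
$$\sum_{y\in G}2^{-K(y)}\ge2^{-c_0-1}\,\frac rN\,2^{-K(n)} .$$

For a good pair, (D2) also gives $t_j-a-3<K(y)\le t_j+c_0$. So $t_j$ can be recovered from $K(y)$ with $O(1)$ further bits, and $K(t_j|y)\le\kappa(y)+O(1)$. Since $K(t_j|y)>\log(N/r)-2$, there is an integer $c_1\ge0$, independent of $n$ and $r$, such that
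$$\kappa(y)\ge\log(N/r)-c_1\quad\text{for all }y\in G .$$
For $0\le d\le\log N-c_1$, take $r=N2^{-d-c_1}$. This proves (8). ∎

### 4. The remaining bounds

Take the constant $C$ in (8) to be an integer, and sum over $n\ge2^{d+C}$. By Lemma 1(i), this gives the lower bound in (9).

Let $c_2\ge0$ be an integer that serves as the constant in (7). Apply (8) and the lower bound in (9) with $d+c_2$ in place of $d$, and choose one shortest program for each string counted. By (1) and Lemma 1(i), this gives the lower bounds in (6) and (5).

For $d\ge c_2$, inequality (7) also gives
$$\sum_{\kappa(y)\ge d}2^{-K(y)}\le\Pr[\sigma_{\rm dom}\ge d-c_2].$$
The upper bound in (9) now follows from (5) and $\tau(d-c_2)\le C\tau(d)$.

Finally, $\psi\le4$, so (5) shows that $\langle2^{\lambda\sigma_{\rm dom}}\rangle$ is finite for $0<\lambda<1$. In particular $\Sigma(Q_{\rm dom})$ is finite. For $\lambda=1$, Lemma 1(ii) gives
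$$2\langle2^{\sigma_{\rm dom}}\rangle\ge\sum_d2^d\Pr[\sigma_{\rm dom}\ge d]\ge c\sum_d\tau(d)=\infty,$$
and divergence for $\lambda>1$ follows. ∎

## Appendix E: Proof of Theorem 7

### 1. Upper bound

For $j\ge1$, let $q$ be the multiple of $2^{-j}$ with $q<\Omega\le q+2^{-j}$. From $q$ one can compute the least $h$ with $\Omega_h>q$, and then $\Omega-\Omega_h<2^{-j}$. For $y=U(x_i)$ define
$$2^{-Q(x_i)}=2^{-j}\,2^{-K(x_i|y)}+\begin{cases}(1-2^{-j})\,2^{-\ell(x_i)}/m_h(y)&\text{if }i\le h,\\0&\text{if }i>h.\end{cases}$$
This $Q$ is upper-semicomputable and satisfies (2).

For $i\le h$, the inequality $m_h(y)\le m(y)$ gives $\sigma_Q(x_i)\le-\log(1-2^{-j})\le2^{1-j}$. For $i>h$,
$$\sigma_Q(x_i)\le j+\sigma_{\rm dom}(x_i)\le2j+(\sigma_{\rm dom}(x_i)-j)^+ .$$
Using (5),
$$\Sigma(Q)\le2^{1-j}+\frac{2j\,2^{-j}}\Omega+\sum_{d\ge j}\Pr[\sigma_{\rm dom}\ge d]\le C\,j\,2^{-j}.$$

Take $j=k-K(k)$, which is positive for large $k$. A shortest program for $k$, followed by the $j$ bits of $q$, is a self-delimiting description of $Q$ with $k$ bits. Thus $K(Q)\le k+O(1)$ and $\Sigma(Q)\le Ck2^{K(k)-k}$. Shifting $k$ by a constant changes $K(k)$ by $O(1)$, and gives the upper bound in (10).

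### 2. Lower bound

Let $Q$ be an upper-semicomputable realization with $K(Q)\le k$. Given $k$ and an index for $Q$, search for a string $y$ and a finite set $F$ of programs for $y$, each of length at least $2k$, such that
$$\sum_{x\in F}2^{-Q(x)}>1-2^{-k/2}.$$
This condition is computably enumerable, so the search finds such a pair if there is one.

*Suppose that the search succeeds.* Its result $y$ is described by a program of length $K(Q)$ for the index, followed by $k-K(Q)$ in unary. Hence $K(y)\le k+c_1$, with $c_1$ independent of $Q$ and $k$. For $k>c_1$, a shortest program $x^*$ for $y$ has length less than $2k$ and is not in $F$. Then (2) gives $Q(x^*)>k/2$, while (1) gives $p(x^*|y)\ge2^{-a}$. By (3), for $k\ge2a$,
$$\langle\sigma_Q\mid Y=y\rangle\ge2^{-a}(k/2-a)-1 .$$
All other outputs contribute non-negatively, and $\Pr[Y=y]\ge2^{-k-c_1}$. Therefore $\Sigma(Q)\ge c\,k2^{-k}$ for large $k$.

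*Suppose that the search fails.* Then every $y$ with $K(y)\ge2k$ has $Z(y)\le1-2^{-k/2}$. By (3), each such $y$ has $\langle\sigma_Q\mid Y=y\rangle\ge2^{-k/2}$. At least $2^{2k}$ strings of length $2k+1$ have $K(y)\ge2k$, and each of them has $m(y)\ge c\,2^{-2k}/k^2$. Hence $\Sigma(Q)\ge c\,2^{-k/2}/k^2$, which exceeds $k2^{-k}$ for large $k$.

In both cases the constants, and the threshold for $k$, are independent of $Q$. ∎
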